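# A lower bound for limited-memory variable metric methods corrected by the preceding iteration

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note shows that the limited-memory (LM) variable metric methods of Vlček and Lukšan [11] can need $\varepsilon^{-cm}$ iterations to minimize a smooth convex function of three variables to a small accuracy $\varepsilon$. Here $m$ is the number of stored pairs and $c>0$ is an absolute constant. The Lipschitz constant of the gradient and the diameter of the initial level set are at most one. The bound (Theorem 5.1) is a worst case over strong Wolfe stepsizes. It holds for every fixed nonzero correction parameter, every safeguard parameter and every $m>400$ with $m\equiv1\pmod 3$. Hence these methods have no polynomial complexity bound on smooth convex problems whose degree is independent of $m$.

We use the notation $g_k=\nabla f(x_k)$, $d_k=-H_kg_k$, $s_k=x_{k+1}-x_k=t_kd_k$, $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$, with $H_0=I$. For fixed $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$, our stepsizes $t_k>0$ satisfy

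$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\varepsilon_2|g_k^Ts_k|.\tag{1}$$

*The method* is Algorithm 3.1 of [11] with a constant parameter $\sigma\in(0,1)$, as in the experiments reported there, and a safeguard $\lambda\in(0,1)$. It sets $\sigma_0=0$. For $k\ge1$, the sign of $\sigma_k$ is that of $s_{k-1}^Ty_k$ if $|s_{k-1}^Ty_k|>20t_k|s_{k-1}^Tg_k|$, and that of $-s_{k-1}^Tg_k$ otherwise. Its modulus is $\sigma$, reduced if necessary until $\sigma_ks_{k-1}^Ty_k\le\lambda\sqrt{b_kb_{k-1}}$. Put

$$\bar s_k=s_k-\sigma_k\sqrt{b_k/b_{k-1}}\,s_{k-1},\qquad \bar y_k=y_k-\sigma_k\sqrt{b_k/b_{k-1}}\,y_{k-1},\qquad \bar b_k=\bar s_k^Ty_k .$$

Then $H_{k+1}$ is obtained from $\gamma_kI$, $\gamma_k=b_k/|y_k|^2$, by the updates

$$H\mapsto V_lHV_l^T+(1-\sigma_l^2)\,b_l\,\bar s_l\bar s_l^T/\bar b_l^2,\qquad V_l=I-\bar s_l\bar y_l^T/\bar b_l,\tag{2}$$

for $l=\max(0,k-m+1),\dots,k$. The choice $\sigma=0$ would give the L-BFGS method [6].

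Global convergence of the method on uniformly convex functions is established in [11], [12]. The BFGS method does not need uniform convexity [8]. On functions normalized as above and with $H_0=I$, it satisfies $f_k-\min f\le1/(\varepsilon_1(1-\varepsilon_2)k)$, see [4, Theorem 3.1]. It also has a linear rate $1-\Omega(\mu)$ under the Polyak–Łojasiewicz inequality with constant $\mu$, see [4, Theorem 5.2]. Our example shows that for large $m$ the convergence theorem of [11] can be strengthened in neither way, even with constants depending arbitrarily on $m$.

The closest negative results that we know concern BFGS and L-BFGS on nonconvex functions [2], [3], L-BFGS on nonsmooth functions [1], and the DFP method [5]. The convex quadratic example of [4] matches the BFGS gradient bound proved there. As in [9], [2], [5], we construct the run first and the function afterwards.

Section 2 contains some identities. The start of the run is constructed in Section 3 and its repeated cycle in Section 4. The lower bound is proved in Section 5.

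## 2. A transported basis

Write $s_k=h_kS_k$ and $y_k=h_kY_k$ with $h_k=\pm\sqrt{b_k}$, so that $Y_k^TS_k=1$, and put $\beta_k=Y_k^TS_{k-1}$. All our steps with $k\ge1$ will satisfy

$$\beta_k\ge0,\qquad h_kg_k^TS_{k-1}\le0,\qquad\text{not both zero}.\tag{3}$$

Whichever branch of the sign rule applies, $\sigma_k$ then has the sign of $h_kh_{k-1}$ and modulus $\min(\sigma,\lambda/\beta_k)$. From now on $\sigma_k$ denotes this modulus. Put

$$\omega_k=1-\sigma_k\beta_k,\qquad U_k=S_{k-1}-\beta_kS_k,\qquad \bar S_k=S_k-\sigma_kS_{k-1}=\omega_kS_k-\sigma_kU_k,$$

$\bar Y_k=Y_k-\sigma_kY_{k-1}$ and $P_k=I-\bar S_kY_k^T/\omega_k$. Then $V_k=I-\bar S_k\bar Y_k^T/\omega_k$, and the term added in (2) is $(1-\sigma_k^2)\bar S_k\bar S_k^T/\omega_k^2$.

We follow three vectors through the updates. Given $r_0,w_0,v_0$ with $Y_0^Tr_0=1$ and $Y_0^Tw_0=Y_0^Tv_0=0$, define

$$r_k=V_kr_{k-1}/\sigma_k,\qquad w_k=V_kw_{k-1},\qquad v_k=V_kv_{k-1},\qquad z_k=r_k-S_k .$$

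Let $\chi=(1-\sigma^2)/\sigma$.

**Lemma 2.1.** *For $k\ge1$ we have $Y_k^Tr_k=1$, $Y_k^Tw_k=Y_k^Tv_k=0$, and*

$$w_k=P_kw_{k-1},\quad v_k=P_kv_{k-1},\quad P_kS_k=\frac{\sigma_k}{\omega_k}U_k,\quad \sigma_kz_k=P_kz_{k-1}+\frac{1-\sigma_k^2}{\omega_k}U_k,\tag{4}$$

$$V_k\bar S_k=\sigma_k(Y_{k-1}^TS_k-\sigma_k)\bar S_k/\omega_k,\tag{5}$$

$$g_{k+1}^TV_kx=g_k^Tx+y_k^Tx-(g_{k+1}^T\bar S_k)(\bar Y_k^Tx)/\omega_k.\tag{6}$$

*If $g_k^TS_{k-1}=g_{k+1}^TS_k=0$, then*

$$g_{k+1}^TV_kx=g_k^Tx+\big(y_k^Tx-\sigma_k^2(y_k^TS_{k-1})(Y_{k-1}^Tx)\big)/\omega_k.\tag{7}$$

*If $\sigma_k=\sigma$ and $Y_k^Tz_{k-1}=-\chi$, then*

$$\sigma z_k=z_{k-1}+\chi S_k.\tag{8}$$

*Proof.* Since $\bar S_k^TY_k=\omega_k$, we have $V_k^TY_k=\sigma_kY_{k-1}$, which gives the first assertion. The matrices $V_k$ and $P_k$ agree on $Y_{k-1}^\perp$, and $V_kS_{k-1}=\sigma_kS_k+(1-\sigma_k^2)U_k/\omega_k$. With these facts, (4)–(6) and (8) follow by substitution. For (7), use $g_{k+1}^T\bar S_k=-\sigma_kh_k\beta_k$ in (6). ∎

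The construction uses $\sigma\ne0$ twice. First, by (4) a step along $v_{k-1}$ does not annihilate this vector, as it would for BFGS. Its length can therefore grow throughout the $m$ stored updates. Second, the LM matrices violate the quasi-Newton condition, as noted in [11]. This permits a direction almost parallel to a step that has just ended with an exact line search.

## 3. The start of the run

Fix $m>400$ with $m\equiv1\pmod3$. Let $T$ be a large even integer, $n=2\lceil T^{m/400}\rceil$ and $T\le i\le n$. We write $a\asymp b$ if $a/b$ lies between two positive constants. Constants in $O(\cdot)$ and $\asymp$ depend only on $m,\sigma,\lambda,\varepsilon_1,\varepsilon_2$, and $o(1)$ refers to $T\to\infty$, uniformly in $i$. The letter $C$ denotes absolute constants.

The run will follow a zigzag in a valley. Put

$$\rho_i=Ti^{-5},\qquad \vartheta_i=Ti^{-10},\qquad \theta_i=\vartheta_i+\vartheta_{i+1},\qquad A_i=T^3+1/i .$$

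Relative to orthonormal axes $e_0,e_1,e_2$, the model gradients and points are

$$G_i=e_0+(-1)^i\vartheta_ie_1,\qquad X_T=A_Te_1,\qquad X_{i+1}-X_i=-(A_i+A_{i+1})\big((-1)^ie_1+\vartheta_{i+1}e_0\big).$$

Thus $e_1^TX_i=(-1)^iA_i$ and $G_{i+1}^T(X_{i+1}-X_i)=0$. The axes will be turned slightly in each cycle, and these symbols refer to the current axes.

Cycle $i<n$ consists of the steps $k,k+1,k+2$, where $k=m+3(i-T)$. Put $j=k-1$ and

$$\ell=\frac{g_k^Tr_j/\sigma-\sigma^3\rho_i}{(1-\sigma^2)\theta_i}.$$

Before cycle $i$ we require the following, with $\hat v$ a unit vector parallel to $v_j$.

* **(C1)** $|g_k-G_i|\le i^{-29}$ and $|\hat v-(-1)^ie_1|\le T^{-3}$.
* **(C2)** The angle between $S_j$ and the $e_2$ axis is at most $i^{-20}$, $\ 1/2\le|S_j|\le2/\sigma$, and $|z_j|\le T^2i^{-5}$.
* **(C3)** $i^{-47}\le|g_k^T\hat v|\le i^{-45}$ and $\frac12i^{-70}\le|g_k^TS_j|\le2i^{-70}$. The two inner products have the same sign.
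* **(C4)** $g_k^Tr_j/(\sigma\rho_i)$ and $g_k^Tw_j$ are within $T^{-1/2}$ of one.
* **(C5)** $w_j=w'+\mu\hat v$ with $|\mu|=i^5$ and $|w'|\le3$. The vector $w''=w'+\sigma\mu S_j/\ell$ satisfies $|e_2^Tw''|\le2$.

These bounds are explicit, so constants derived from them do not deteriorate from cycle to cycle. They imply $e_0^Tw'=1+o(1)$ and

$$\ell=\frac{1-\sigma^3}{2(1-\sigma^2)}\,i^5(1+o(1)).\tag{9}$$

The last inequality of (C5) can be secured by the sign of $\mu$ whenever $|e_2^Tw'|\le2+o(1)$ and $|S_j|$ tends to $1$ or $1/\sigma$. Indeed, $\sigma i^5|S_j|/\ell$ then tends to a number in $(0,2)$.

Let $\tilde v_l$ be the positive multiple of $v_l$ whose length is $T^5$ for $l\le m-4$, is $i^5$ if $l$ immediately precedes cycle $i$, and is one otherwise. Put $\Lambda_l=|v_l|/|\tilde v_l|$. We also maintain three properties for every index $l$, the last two for $l\ge1$.

* **(R1)** The vectors $r_l,w_l,\tilde v_l$ form a basis. The maximum norm $\|x\|_l$ of the coordinates of $x$ in this basis is $O(|x|)$.
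* **(R2)** $\Lambda_l/\Lambda_{l-1}\asymp T^{125}$ for $l=m-1$. This ratio is $\asymp T$ if $l$ ends a cycle, and $\asymp1$ otherwise.
* **(R3)** $\|V_l^{-1}\bar S_l\|_{l-1}=O(1)$.

Conditions (C1)–(C5) imply (R1) for $l=j$, because $r_j,w',\hat v$ is a uniformly well-conditioned basis. They also give $|Y_j|\asymp1$, since $Y_j$ has inner products $1,0,0$ with these vectors.

Given (R1) and (R2), property (R3) holds in either of two cases.

* **(α)** $z_l,U_l=O(1)$. Here use $\bar S_l=\omega_lr_l-\omega_lz_l-\sigma_lU_l$.
* **(β)** $z_{l-1},S_l=O(1)$ and $\beta_l,Y_{l-1}^TS_l=o(1)$. Here use (5) and $\bar S_l=S_l+\sigma z_{l-1}-\sigma r_{l-1}$.

**Lemma 3.1.** *Steps $0,\dots,m-1$ along the directions of the method can be chosen so that (3), (R1)–(R3), and (C1)–(C5) for $i=T$ hold.*

*Proof.* Let $\eta=\varepsilon_2/2$, and let $\Gamma$ be a sufficiently high absolute power of $T$. Prescribe

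$$g_l=-\Gamma^2\eta^le_2\quad(l\le m-4),\qquad g_{m-3}=-\Gamma e_1-e_2,$$

$$g_{m-2}=-\eta\Gamma e_1-e_2,\qquad g_{m-1}=\sigma^{-1}e_2-T^{-46}e_1 .$$

Take $h_l>0$ and steps along $d_l$ of length $|y_l|$ for $l\le m-4$, of length $T^{10}|y_l|$ for $l=m-3$, and of length $T^{260}|y_l|$ for $l=m-2$.

While the update with $\sigma_0=0$ is stored, $H_{l+1}Y_l=S_l$ by [11, Theorem 2.1]. The plane $e_0^\perp$ is invariant, so $H_{l+1}$ is diagonal whenever $S_l$ and $Y_l$ lie on one of its axes. Successively, in the limit $\Gamma\to\infty$, we get $S_l=Y_l=e_2$ for $l\le m-4$ and

$$S_{m-3}=T^5e_1,\quad Y_{m-3}=T^{-5}e_1,\qquad S_{m-2}=T^{130}e_1,\quad Y_{m-2}=T^{-130}e_1 .$$

The updates with $l\le m-5$ turn $\gamma I$ into $\mathrm{diag}(\gamma,\gamma,1)$ exactly. Only three further updates occur here, and their norms and the eigenvalues of the resulting matrices lie between $T^{-C}$ and $T^C$. The errors for finite $\Gamma$ are therefore $O(T^C/\Gamma)$. We make them smaller than $T^{-1000}$ and omit them. Condition (3) holds, with $\beta_{m-3}=0$ exactly.

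Start with $r_0=e_2+\sigma^2\rho_T\sigma_1\cdots\sigma_{m-2}\,e_0$, $w_0=e_0+T^5e_1$ and $v_0=e_1$. For $l\le m-4$ we have $r_l=e_2+O(\rho_T)$, $w_l=w_0$ and $v_l=v_0$. By (4),

$$w_{m-3}=w_{m-2}=e_0+\sigma e_2,\qquad v_{m-3}=v_{m-2}=\sigma T^{-5}e_2,$$

$$z_{m-3}=\chi e_2+O(\rho_T),\qquad z_{m-2}=(\chi/\sigma)e_2+\sigma^2\rho_Te_0 .$$

This gives (R1), (R2) and case (α) for $l\le m-2$.

The diagonal matrix $H_{m-1}$ has $e_1^TH_{m-1}e_1=T^{260}$ and $e_2^TH_{m-1}e_2\ge\gamma_{m-2}|v_{m-2}|^2=\sigma^2T^{250}$. Hence $d_{m-1}$ is parallel to $e_2+O(T^{-36})$. Define $Y_{m-1}$ by

$$Y_{m-1}^TS_{m-2}=0,\qquad Y_{m-1}^Tz_{m-2}=-\chi,\qquad Y_{m-1}^Tw_{m-2}=\pm T^{-125}/\sigma .$$

Take $S_{m-1}\parallel d_{m-1}$ with $Y_{m-1}^TS_{m-1}=1$, and $h_{m-1}=-g_{m-1}^TS_{m-1}-T^{-70}$. Up to errors $O(\rho_T)$,

$$Y_{m-1}=\sigma^2e_0-\sigma e_2,\qquad S_{m-1}=-e_2/\sigma,\qquad h_{m-1}=\sigma^{-2},\qquad g_m=e_0 .$$

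So (3) holds. By (4) and (8), $|v_{m-1}|\asymp T^{130}|v_{m-2}|$ and

$$\hat v=e_1+O(T^{-130}),\qquad z_{m-1}=O(\rho_T),\qquad w_{m-1}=e_0+\sigma e_2\pm T^5\hat v+O(T^{-100}).$$

Moreover $g_m^TS_{m-1}=-T^{-70}$ and $g_m^T\hat v=-T^{-46}(1+o(1))$, so the part of $g_m$ orthogonal to $e_0$ is $O(T^{-46})$. Using (8) again,

$$g_m^Tr_{m-1}=\sigma\rho_T(1+O(T^{-4})),\qquad g_m^Tw_{m-1}=1+O(T^{-4}).$$

Multiply all points and gradients by a factor $1+O(T^{-4})$ so that $|g_m|=|G_T|$. This does not change any $S_l$ or $Y_l$. A rotation of the axes about $e_2$ by $O(T^{-9})$ now gives (C1). The sign above is chosen for (C5), and case (β) applies to $l=m-1$. ∎

## 4. The cycle

Let $l$ belong to cycle $i$ or immediately precede it, and suppose that (R1)–(R3) hold up to $l$. Put $l_0=\max(l-m,0)$ and $W=V_l\cdots V_{l_0+1}$. By (2),

$$H_{l+1}=WMW^T,\qquad M=\gamma_lI+\sum_{\nu=l_0+1}^lp_\nu p_\nu^T,\qquad p_\nu=\frac{\sqrt{1-\sigma_\nu^2}}{\omega_\nu}(V_\nu\cdots V_{l_0+1})^{-1}\bar S_\nu .\tag{10}$$

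For $l=m-1$, replace $\gamma_lI$ by $\mathrm{diag}(\gamma_l,\gamma_l,1)$. We have

$$\|p_\nu\|_{l_0}=O(1),\qquad \Lambda_l/\Lambda_{l_0}\ge i^{120}.\tag{11}$$

The first bound follows from (R2) and (R3), because every $V_\nu$ is diagonal in the transported bases. For the second, if $l_0<m-1$, then $i\le T+m$ and the ratio is at least of order $T^{125}$. Otherwise it is at least of order $T^{(m-1)/3}$, whereas $n^{120}=O(T^{0.3m})$.

This growth forces the direction to follow $v_l$, unless the gradient is almost exactly orthogonal to it.

**Lemma 4.1.** *Suppose in addition that $1/\gamma_l=O(1)$, $\gamma_l=O(i^{12})$, $|r_l|+|w_l|=O(i^6)$, $g_{l+1}=O(1)$ and $|g_{l+1}^Tv_l|\ge i^{-47}|v_l|$. Then $d_{l+1}$ is parallel to $v_l/|v_l|+O(i^{-100})$.*

*Proof.* Put $\bar v=v_l/|v_l|$ and $\tau=g_{l+1}^T\bar v$. By (10), (11) and (R1), $H_{l+1}$ is a sum of at most $m+3$ matrices $uu^T$ with $u=Wp$ and $\|p\|_{l_0}=O(i^6)$. Write $u=u'+\alpha_u\bar v$ with $u'\in\mathrm{span}(r_l,w_l)$, so that $u'=O(i^{12})$.

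Let $\Omega^2=\sum\alpha_u^2$. The three terms from the initial matrix give $\Omega\ge\mathrm{const}\,|v_l|/|v_{l_0}|\ge\mathrm{const}\,i^{115}$. The assertion follows from

$$H_{l+1}g_{l+1}=\big(\Omega^2\tau+O(\Omega i^{12})\big)\bar v+O\big(i^{12}\Omega|\tau|+i^{24}\big).\qquad∎$$

The first and third steps of a cycle are extremely short and serve to control the stored pairs. The second step crosses the valley.

**Construction 4.1** (cycle $i$).

*Step 1.* Let $\hat d$ be the unit vector parallel to $d_k$ with $\hat d^T\hat v>0$. Put $S_k=\ell\hat d$, $h_k=-g_k^TS_k$ and $\beta^*=g_k^TS_j/g_k^TS_k$. For parameters

$$(\beta,\kappa)\in[\beta^*/2,\,2\beta^*]\times[T^{-1/4},\,T^{1/4}],$$

define $Y_k$ by $Y_k^TS_k=1$, $Y_k^TS_j=\beta$ and $Y_k^Te_0=\kappa\rho_i$. Then turn the axes by the smallest rotation for which $e_2\parallel v_k$ and the part of $g_{k+1}$ orthogonal to $e_2$ is a positive multiple of $G_i$.

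*Step 2.* Put $S^*=S_k+(1/\sigma-1/|S_j|)S_j$ and $\varphi_i=e_2^TS^*/e_1^TS^*$. Set

$$s_{k+1}=(I+\varphi_ie_2e_1^T)(X_{i+1}-X_i),\qquad g_{k+2}=G_{i+1}+i^{-30}(e_2-\varphi_ie_1),\qquad h_{k+1}=-\sqrt{b_{k+1}} .$$

*Step 3.* Define $Y_{k+2}$ by

$$Y_{k+2}^TS_{k+1}=i^{-10},\qquad Y_{k+2}^Tz_{k+1}=-\chi,\qquad Y_{k+2}^Tw_{k+1}=\pm\frac{(i+1)^5}{\sigma|S_{k+1}|}.$$

Take $S_{k+2}\parallel d_{k+2}$ with $Y_{k+2}^TS_{k+2}=1$, and $h_{k+2}=-g_{k+2}^TS_{k+2}\pm(i+1)^{-70}$.

**Lemma 4.2.** *For $i=T,\dots,n-1$, the parameters and signs can be chosen so that each step is a positive multiple of the direction of the method and satisfies (3), properties (R1)–(R3) persist, and (C1)–(C5) hold for $i+1$.*

*Proof.* We use induction on $i$.

*(a) The first step.* All estimates in (a) and (b) are uniform in $(\beta,\kappa)$. Lemma 4.1 gives $\hat d=\hat v+O(i^{-100})$. By (C3) and (9), $h_k=O(i^{-40})$ and $0<\beta^*=O(i^{-28})$. Hence (3) holds, $\sigma_k=\sigma$, $g_k^Ts_k<0$ and $g_{k+1}^TS_k=0$. Further,

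$$|Y_k|=\kappa\rho_i(1+o(1)),\qquad \|P_k\|=O(T^2),\qquad U_k=S_j+O(i^{-23}).$$

By (4),

$$v_k=\pm\frac{\sigma|v_j|}{\omega_k\ell}\big(U_k+O(i^{-93})\big),\qquad z_k=\chi S_j+O(1/T),\qquad w_k=w''+O(T^2)\hat d+o(1).\tag{12}$$

Since $\hat d=r_k/\ell+O(i^{-5})$, this gives (R1), (R2) and case (α) for $l=k$. By (6),

$$g_{k+1}^Tr_k=g_k^Tr_j/\sigma+O(i^{-30}),\qquad g_{k+1}^Tw_k=g_k^Tw_j+O(i^{-30}).\tag{13}$$

We also have $g_{k+1}^TU_k=(1-\beta/\beta^*)\,g_k^TS_j$. Thus $g_{k+1}^T\tilde v_k=O(i^{-70})$. At $\beta=\beta^*/2$ and $\beta=2\beta^*$, this quantity has opposite signs and modulus $\asymp i^{-70}$. The axes turn by $O(i^{-20})$, and in the new axes $g_{k+1}=G_i+O(i^{-29})$.

*(b) The choice of parameters.* Let $x$ be the multiple of $s_{k+1}$ with the same $e_1$ and $e_2$ coordinates as $S^*$. It is a negative multiple. We have $g_{k+1}^Tx=\ell\theta_i(1+o(1))$ and $g_{k+1}^TS^*=O(i^{-70})$, so $x=S^*+O(\rho_i)e_0$.

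Write $x=x_rr_k+x_ww_k+x_v\tilde v_k$. Then $x_r=Y_k^Tx=1+o(1)$, and $x_v=O(i^5)$ by (R1). Multiplying by $g_{k+1}^T$ and using (9) and (13), we get

$$x_w=\Big(\frac{1-\sigma^3}{1-\sigma^2}-1+o(1)\Big)\rho_i\asymp\rho_i .$$

We estimate $u=H_{k+1}^{-1}x$ from (10), with $l_0=k-m$ and $\gamma=\gamma_k=(\kappa\rho_i)^{-2}(1+o(1))$. Since $m\equiv1\pmod3$, either $l_0\le m-4$ or $l_0$ immediately precedes a cycle. In both cases $r_{l_0}$ and $w_{l_0}$ are asymptotically orthogonal, with

$$|r_{l_0}|\asymp1,\qquad w_{l_0}=\pm\tilde v_{l_0}+O(1),\qquad |\tilde v_{l_0}|\asymp i^5 .$$

Let $a_1,a_2$ be the basis dual to $r_{l_0},w_{l_0}$ within their span, and let $a_3$ be a unit normal to that span. Then $|a_1|\asymp1$, $a_2=O(i^{-5})$ and $a_\iota^T\tilde v_{l_0}=O(1)$ for $\iota=1,2,3$. By (11), all products $a_\iota^Tp_\nu$ are $O(1)$.

One of them is bounded away from zero. For $\nu=\max(l_0+1,m-3)$ we have $Y_{\nu-1}^TS_\nu=o(1)$, so (5) gives $V_\nu^{-1}\bar S_\nu=-(1+o(1))\bar S_\nu/\sigma^2$. The matrices with indices up to $m-4$ only rescale the $e_2$ coordinate. Hence $p_\nu=\alpha\tilde v_{l_0}+O(1)$ with $|\alpha|\asymp1$, and $|a_2^Tp_\nu|\asymp1$.

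The entries $M_{\iota\iota'}=a_\iota^TMa_{\iota'}$ therefore satisfy

$$M_{11}\asymp M_{33}\asymp\gamma,\qquad M_{22}\asymp1,\qquad M_{12}=O(\gamma i^{-5}),\qquad M_{13},M_{23}=O(1).$$

Write $W^Tu=(\xi_1/\gamma)a_1+\xi_2\rho_ia_2+(\xi_3/\gamma)a_3$. Multiply the equation $MW^Tu=W^{-1}x$ by $a_1^T$, by $a_2^T/\rho_i$ and by $a_3^T$. The resulting system for $\xi$ has diagonal entries $\asymp1$ and off-diagonal entries $O(T^{-1/2})$. By (11), its right-hand side is

$$\big(x_r/(\sigma_{l_0+1}\cdots\sigma_k),\ x_w/\rho_i,\ 0\big)+o(1).$$

Thus $\xi_1\asymp\xi_2\asymp1$ and $\xi_3=o(1)$. It follows that $u^Tw_k=\xi_2\rho_i>0$ and

$$\frac{u^Tr_k}{u^Tw_k}\asymp\kappa^2\rho_i,\qquad \frac{u^T\tilde v_k}{u^Tw_k}=O(i^{-120}).$$

Consider the two continuous functions of $(\beta,\kappa)$

$$\Phi_1=\frac{g_{k+1}^T\tilde v_k}{g_{k+1}^Tw_k}-\frac{u^T\tilde v_k}{u^Tw_k},\qquad \Phi_2=\frac{g_{k+1}^Tr_k}{g_{k+1}^Tw_k}-\frac{u^Tr_k}{u^Tw_k}.$$

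By (a), $\Phi_1$ has opposite signs on the sides $\beta=\beta^*/2$ and $\beta=2\beta^*$. The first term of $\Phi_2$ is $\rho_i(1+o(1))$, so $\Phi_2$ has opposite signs on the sides $\kappa=T^{\pm1/4}$. By the Poincaré–Miranda theorem [7], these sign conditions give a common zero, which we choose. There $g_{k+1}$ is a positive multiple of $u$. Hence $s_{k+1}$ is a positive multiple of $d_{k+1}$.

*(c) The second step.* We have $g_{k+2}^Ts_{k+1}=0$, $y_{k+1}=-(-1)^i\theta_ie_1+O(i^{-29})$ and $e_2^Ty_{k+1}=i^{-30}(1+o(1))$. Up to factors $1+o(1)$,

$$b_{k+1}=2T^3\theta_i,\qquad |S_{k+1}|=|Y_{k+1}|^{-1}=Ti^5,\qquad \beta_{k+1}=\ell/(Ti^5).$$

So (3) holds and $\sigma_{k+1}=\sigma$. The projector $\Pi=I-S_{k+1}Y_{k+1}^T$ equals $I-e_1e_1^T+O(T^{-3})$. Therefore

$$U_{k+1}=\Pi(S_k-x)=-(1/\sigma-1/|S_j|)S_j+o(1),\qquad P_{k+1}=\Pi+O(i^{-5}),\qquad P_{k+1}\hat d=O(i^{-5}).$$

Now (4) and (12) give

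$$z_{k+1}=\chi S_j/|S_j|+o(1),\qquad w_{k+1}=e_0+(e_2^Tw'')e_2+o(1),\qquad v_{k+1}=\pm|v_k|\big(e_2+O(i^{-20}/T)\big).$$

These imply (R1), (R2) and case (α) for $l=k+1$. By (7),

$$|g_{k+2}^T\tilde v_{k+1}|=i^{-30}(1+o(1)),\qquad g_{k+2}^Tw_{k+1}=g_{k+1}^Tw_k+O(i^{-7}).$$

By (7), (13) and the definition of $\ell$,

$$\sigma g_{k+2}^Tr_{k+1}=g_{k+1}^Tr_k-(1-\sigma^2)\theta_i\ell\,(1+O(1/T))=\sigma^3\rho_i(1+O(1/T)).\tag{14}$$

The vector $z_{k+1}$ is orthogonal to $Y_{k+1}$, so it lies in the span of $w_{k+1}$ and $v_{k+1}$. Since $g_{k+2}^Tz_{k+1}=g_{k+2}^Tr_{k+1}=O(\rho_i)$, it is within $O(\rho_i)$ of a multiple of $v_{k+1}$.

*(d) The third step.* By (c), $Y_{k+2}=O(1)$. By Lemma 4.1, $d_{k+2}$ is parallel to $\tilde v_{k+1}+O(i^{-100})$. Hence $S_{k+2}=-z_{k+1}/\chi+O(\rho_i)$ and $|S_{k+2}|=1+o(1)$. Also $|h_{k+2}|=i^{-30}(1+o(1))$, the step is a descent step, (3) holds and $\sigma_{k+2}=\sigma$. By (8), $z_{k+2}=O(\rho_i)$. This proves (C2) and the first part of (C1).

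By (4), $|v_{k+2}|\asymp Ti^5|v_{k+1}|$, which is (R2). The new unit vector is $\hat v=-U_{k+2}/|U_{k+2}|+O(i^{-100})$. Since $g_{k+3}^TU_{k+2}=-i^{-10}g_{k+2}^TS_{k+2}$, we get $|g_{k+3}^T\hat v|\asymp i^{-45}/T$. The sign in $h_{k+2}$ can be chosen to give (C3).

Again by (4), $w_{k+2}=w_{k+1}\pm(i+1)^5\hat v+o(1)$. The sign in $Y_{k+2}$ can be chosen to give (C5), and this choice is made first.

By (6), this step changes $g^Tw$ by $O(i^{-30})$ and divides $g^Tr$ by $\sigma$ up to an error $O(i^{-30})$. With (14), this gives the first part of (C4).

Over the whole cycle, $g^Tw$ and the slope $e_2^T\hat v/e_1^T\hat v$ change by $O(i^{-5})$. The number $\varphi_i$ differs from this slope by $O(i^{-5})$. Summing over the cycles so far, we obtain

$$g_{k+3}^Tw_{k+2}=1+O(T^{-4}),\qquad |\varphi_T|+\sum_{T\le\nu<i}|\varphi_{\nu+1}-\varphi_\nu|=O(T^{-4}).\tag{15}$$

As $e_0^T\hat v=O(\vartheta_i)$, this completes (C1) and (C4). Hence (R1) holds for $l=k+2$, and case (β) gives (R3). ∎

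## 5. The lower bound

It remains to assign function values and to interpolate. Let $\phi$ be an even convex function whose derivative is piecewise linear, with nodes $\phi'(0)=0$ and $\phi'(A_i)=\vartheta_i$ for $T\le i\le n$. All slopes of $\phi'$ are at most one. The model function $F(x)=e_0^Tx+\phi(e_1^Tx)$ has gradient $G_i$ at $X_i$.

Put $f_m=F(X_T)$, and put $f_{k+2}=F(X_{i+1})$ after the second step of cycle $i$. For all other steps, including those of Section 3, set

$$f_{l+1}-f_l=\tfrac12(g_l+g_{l+1})^Ts_l .$$

In every step, the ratio $g_{l+1}^Ts_l/g_l^Ts_l$ is $o(1)$ or $\eta+o(1)$. The decrease in the second step of cycle $i$ is at least $\vartheta_{i+1}(A_i+A_{i+1})-O(i^{-60})=(\frac12+o(1))b_{k+1}$. Thus all steps satisfy (1).

Let $x^*=x_m-e_0$, with $e_0$ the original axis of Lemma 3.1. Define

$$D(l',l)=f_{l'}-f_l-g_l^T(x_{l'}-x_l),\qquad \psi_l(x)=f_l+g_l^T(x-x_l)+\frac{|g_l|^2}{2L}.$$

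The first inequality of the next lemma is the strict form of the smooth convex interpolation condition of [10].

**Lemma 5.1.** *There are constants $L\ge1$ and $c_0>0$, independent of $T$, such that for all indices $l\ne l'$ of the run*

$$D(l',l)>\frac{|g_l-g_{l'}|^2}{2L},\qquad \psi_l(x^*)<f_m-c_0,\qquad f_l-\frac{|g_l|^2}{2L}>f_m-\frac{c_0}2.\tag{16}$$

*Proof.* For the first inequality we show that $D(l',l)>0$ and $|g_l-g_{l'}|^2=O(D(l',l))$. The long steps divide the iterates with $l\ge m$ into clusters, one for each $X_i$.

*Points of one cluster.* For consecutive points, both values of $D$ equal $b_l/2$, and $|y_l|^2=O(b_l)$. For $x_{k-1}$ and $x_{k+1}$, note that $|s_{k-1}|\asymp|y_{k-1}|\asymp i^{-30}$ and $b_{k-1}\asymp i^{-60}$. On the other hand $s_k=O(i^{-35})$, $y_k=O(i^{-40})$ and $b_k=O(i^{-80})$. Both values of $D$ are therefore $b_{k-1}/2+O(i^{-65})$.

*Points of clusters $i<i'$.* Let $D_F$ be the corresponding quantity for $F$ at $X_i$ and $X_{i'}$. The interval between their $e_1$ coordinates contains $(-1)^i[A_{i+1},A_i]$. Hence

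$$D_F\ge\tfrac12(\vartheta_i-\vartheta_{i+1})(A_i-A_{i+1})\ge i^{-13},$$

and also $D_F\ge\frac12|G_i-G_{i'}|^2$.

Use the final axes, which differ from those of cycle $i$ by $O(i^{-19})$. The two gradients equal $G_i$ and $G_{i'}$ up to $O(i^{-19})$. The $e_0$ and $e_1$ coordinates of the difference of the two points equal those of $X_{i'}-X_i$ up to $O(T^3i^{-18})=O(i^{-15})$. Its $e_2$ coordinate is $O(1/T)$, by (15) and summation by parts. Thus $D=D_F+O(i^{-15})$, which suffices.

*Pairs involving the start.* In the original axes, the same estimates give for $l\ge m$

$$x_l-x_m=O(T^3)e_1+o(1),\qquad g_l=e_0+O(T^{-9}),\qquad f_l=f_m+o(1).\tag{17}$$

Hence $D(m-1,l)$ and $D(l,m-1)$ both equal $b_{m-1}/2+o(1)\asymp1$.

Next compare $x_{m-3}$ or $x_{m-2}$ with a later point. Up to an error $O(T^C\Gamma)$ in $D$, these are data of a convex function of one variable with piecewise linear derivative. Its slopes at the nodes are $-\Gamma,-\eta\Gamma,0$, and all points from $x_{m-1}$ on count as the last node. So $D\ge\mathrm{const}\,\Gamma^2$, while the gradients are $O(\Gamma)$.

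For a point $x_l$ with $l\le m-4$ and a later point, the same argument applies along $e_2$. It gives $D\ge\mathrm{const}\,\Gamma^4-O(T^C\Gamma^3)$, with gradients $O(\Gamma^2)$. This proves the first inequality.

For $l<m$, these estimates also show that $D(m,l)$ and $f_l-f_m$ are at least $\mathrm{const}\,|g_l|^2$, where $|g_l|\ge1$. As $g_l\perp e_0$, we have $\psi_l(x^*)=f_m-D(m,l)+|g_l|^2/(2L)$. For $l\ge m$, (17) gives

$$\psi_l(x^*)=f_m-1+\frac1{2L}+o(1),\qquad f_l-\frac{|g_l|^2}{2L}=f_m-\frac1{2L}+o(1).$$

Choose $c_0$ small and then $L$ large. ∎

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $\sigma,\lambda\in(0,1)$, $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$, and let $m>400$ with $m\equiv1\pmod3$. For every sufficiently small $\varepsilon>0$ there are a uniformly convex function $f\in C^\infty(\mathbb R^3)$ and a point $x_0$ such that:*

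1. *$\nabla^2f\preceq I$, and the set $\{x:f(x)\le f(x_0)\}$ has diameter at most one;*
2. *$|\nabla f(x)|^2\ge2\varepsilon\,(f(x)-\min f)$ for all $x$;*
3. *the method, started at $x_0$ with empty memory, has a run satisfying (1) for which*
$$f(x_k)-\min f\ge\varepsilon\quad\text{and}\quad|g_k|\ge\varepsilon\qquad\text{for all }k\le\varepsilon^{-cm}.$$

*Proof.* Subtract the values and gradients of $\frac\delta2|x-x^*|^2$ from the data, with $\delta\in(0,1)$ so small that the finitely many strict inequalities (16) persist. Put

$$Q(x)=f_m-c_0+T^{-C}|x-x^*|^2,\qquad \psi=\max\{Q,\ \max_l\psi_l\}.$$

All distances, gradients and differences of values in the run are bounded by an absolute power of $T$. We can therefore choose $C$ so that $Q<f_m-c_0/2$ at all points $x_l-g_l/L$. At such a point,

$$\psi_l=f_l-\frac{|g_l|^2}{2L},\qquad \psi_l-\psi_{l'}=D(l,l')-\frac{|g_l-g_{l'}|^2}{2L}.$$

By (16), $\psi=\psi_l$ near $x_l-g_l/L$, and $\psi=Q$ near $x^*$.

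The Moreau envelope $x\mapsto\min_p\{\psi(p)+\frac L2|x-p|^2\}$ is convex and has an $L$-Lipschitz gradient. Near $x_l$ it equals $f_l+g_l^T(x-x_l)$. It majorizes the envelope of $Q$, which is a quadratic, with equality near $x^*$. Convolve it with a smooth symmetric probability density of sufficiently small support, and add $\frac\delta2|x-x^*|^2$.

The resulting function $f$ interpolates the original data and satisfies $\delta I\preceq\nabla^2f\preceq2LI$. Its minimizer is $x^*$, and

$$f(x)-\min f\ge\tfrac12T^{-C}|x-x^*|^2,\qquad f(x_l)-\min f\ge c_0/4$$

for every $x$ and every index $l$ of the run. The first inequality bounds the diameter of the initial level set by an absolute power $\Delta$ of $T$. Together with convexity it also gives $|\nabla f|^2\ge\frac12T^{-C}(f-\min f)$.

By Lemmas 3.1 and 4.2, the constructed sequence is a run of the method on $f$. It has more than $T^{m/400}$ steps.

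Replace $f(x)$ by $f(\Delta x)/(2L\Delta^2)$. The points $x_l/\Delta$ again form a run satisfying (1). For an absolute constant $K$, assertions 1 and 2 and the bound on the function values now hold whenever $\varepsilon\le T^{-K}$. The bound on $|g_k|$ follows from convexity and assertion 1. Take the largest even $T$ with $T^K\le1/\varepsilon$, and $c=1/(800K)$. ∎

Each function in Theorem 5.1 satisfies the assumptions of [11], so the method eventually converges on it. The theorem shows that any iteration bound polynomial in $1/\varepsilon$ and in the reciprocal Polyak–Łojasiewicz constant must have degree $\Omega(m)$, however small the fixed parameters $\sigma$ and $\lambda$ are.

The exponents were chosen for ease of verification, and $c$ is very small. The result says nothing about practical memory sizes such as $m=10$, and the other residues of $m$ modulo three are not treated.
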